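# Entropy Limits of Probabilistic Safe Online Learning from All Initial States under a Common Noise Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters that learn from noisy online data come with probabilistic guarantees. Castañeda et al. ask for a strong one: with probability $1-\delta$, the trajectories from all safe initial states remain safe. In this article, we study its cost when all trajectories share one noise sequence and the unknown drift depends on an autonomous compact subsystem. We first construct a plant on which their filter is always feasible and protects each initial state with probability $1-\delta$, yet protects all of them with probability zero. We then bound from below the uncertainty margin of every confidence rule that learns from the noisy labels and is valid for all initial states at once. Suppose that $\delta<1/2$, that horseshoes approximate the subsystem's topological entropy $h$, and that the model class is allowed to grow sufficiently rich. For Gaussian noise of variance $\sigma^2$, the optimal worst-case limiting margin is exactly $\sigma\sqrt{1-e^{-2h}}$. For zero-mean noise of unknown law bounded by $\sigma$, we determine it within a factor of $1.18$. It equals $\sigma$ when $h\ge\ln 2$, as it would for adversarial noise. Finally, on our example with Gaussian noise, even typical initial states incur a margin of order $N^{-1/4}$ after $N$ measurements. For kernels of small information gain, this rate is sharp up to an iterated logarithm.

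## I. Introduction

### A. Motivation & Key Idea

A Control Barrier Function (CBF) certifies that no trajectory starting in a given set ever leaves it [2]. When the dynamics are learned from noisy data, the natural probabilistic counterpart is that the set be invariant with high probability. This is the goal of [1, Problem 1] and the conclusion of [1, Thm. 5], where the quantifier over initial states appears inside the probability.

For a model learned offline, one uniform bound on the regression error covers every trajectory. Online, each initial state generates its own dataset, and the bound must hold for all of these datasets together.

Our key observation is that chaotic dynamics can arrange the measurement locations to match the noise. Consider a vehicle that measures the slope of two patches of terrain while moving chaotically between them. For any sequence of sensor errors, some initial state visits the first patch exactly when the error is positive. Along that trajectory, flat ground looks sloped, however many measurements are taken. A learner that must also be correct on this trajectory has to distrust similar data when the slope is real. We quantify the resulting conservatism.

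### B. Related Work

The filter of [1] uses Gaussian Process (GP) regression with the confidence bound of [3]. Such bounds, including the self-normalized ones of [4], allow the measurement locations to depend on past noise but not on future noise. Later work on safe online learning excludes Zeno behavior [5] and recovers from infeasibility by bandit exploration [6]. To our knowledge, the cost of covering all initial states simultaneously has not been studied.

Set-membership methods allow any dependence between locations and noise [7]–[9]. In particular, the bounds of [9] are optimal for deterministic noise of bounded energy. We borrow their confidence set and identify conditions under which it is asymptotically optimal for random noise as well.

The link between entropy and correlation with noise goes back to Furstenberg [10]. The closest work is that of McGoff and Nobel [11]. They show that a family of orbits has zero Gaussian mean width exactly when it has zero entropy, and that least squares can otherwise be inconsistent. Misleading least squares is not enough for our purpose, since a general rule may apply any test to its residuals. We need to preserve the noise law exactly. Our construction combines soft covering [12], [13] with a rejection step. Steps that preserve a Gaussian law also appear in online discrepancy theory [14].

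Finally, the rate $N^{-1/4}$ is known for confidence balls in unrestricted $N$-dimensional regression [15], [16]. We use the second-moment argument familiar from that setting, but here the rate arises with a single unknown parameter.

### C. Contributions

All results concern the plants and the common noise sequence of Section II.

1. We give an example in which the simultaneous guarantee of [1] fails with probability one, although feasibility is never lost (Section III).
2. We prove lower bounds for arbitrary confidence rules, and derive a forced standoff from the safe set boundary for a class of control laws (Section IV).
3. We give upper bounds that match the lower bounds exactly or nearly (Section V).

The table summarizes the bounds on the margin. Here $h_*\le h$ is the entropy carried by horseshoes.

| Noise | Initial state | Lower bound | Upper bound |
|---|---|---|---|
| Bounded, unknown law | Worst | $\sigma\min\{1,\sqrt{h_*/\ln2}\}$ | $\sigma\min\{1,\sqrt{2h}\}$ |
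| Gaussian | Worst for the realized noise | $\sigma\sqrt{1-e^{-2h_*}}$ | $\sigma\sqrt{1-e^{-2h}}$ |
| Gaussian | Typical, in our example | Order $N^{-1/4}$ | Order $(\ln\ln N/N)^{1/4}$ |

The first two lower bounds require $\delta<1/2$ and are approached as the model class is enlarged. The third requires the class to contain a specified feature, and its upper bound requires information gain $O(\sqrt N)$.

### D. Notations

- $\langle v,v'\rangle_N=\frac1N\sum_{j\le N}v_jv_j'$, with norm $\|\cdot\|_N$. A function $f$ is identified with the vector $(f(w_j))_{j\le N}$ of its values at the measurement locations.
- $\mathcal H_k$, $\|\cdot\|_k$: the reproducing kernel Hilbert space of a kernel $k$, and its norm.
- $K$: the kernel matrix of the measurement locations.
- $\mu_N,\sigma_N$: the GP posterior mean and standard deviation.
- $\kappa_N$: the information gain, that is, the maximum of $\frac12\ln\det(I+K/\sigma^2)$ over $N$ locations.

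## II. Problem Statement

We consider plants with state $x=(p,w)$ and scalar input,
$$\dot p=u+\Delta(w),\qquad \dot w=F(w),\qquad B(x)=p. \tag{1}$$
The known vector field $F$ is smooth, and $w$ belongs to a compact invariant set $\mathcal W\subset\mathbb R^d$. The nominal model omits $\Delta$. We assume that
$$\Delta\in\mathcal F:=\{f\in\mathcal H_k:\|f\|_k\le\eta\}$$
for a continuous kernel $k$ on $\mathcal W$. The function $B$ is a CBF with safe set $\mathcal X_{\rm safe}=\{p\ge0\}$. This is a favorable case of the setting of [1], because the input gain is known.

### A. Safety from Each and from All Initial States

Let $T$ be the time-one map of $F$ on $\mathcal W$. At times $j=1,2,\dots$ the controller receives
$$w_j=T^jw_0,\qquad z_j=\Delta(w_j)+\epsilon_j .$$
We write $\mathbb D_N=(w_j,z_j)_{j\le N}$ and study two noise models.

- **(B)** The $\epsilon_j$ are independent, have zero mean and satisfy $|\epsilon_j|\le\sigma$. Their laws are otherwise unknown. Such noise is admitted by [1, Lemma 2].
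- **(G)** The $\epsilon_j$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma$ known.

The requirement of [1, Problem 1] is
$$\mathbb P\{\forall x_0\in\mathcal X_{\rm safe},\ \forall t\ge0:\ B(x(t))\ge0\}\ge1-\delta. \tag{2}$$
A weaker requirement is
$$\forall x_0\in\mathcal X_{\rm safe}:\quad\mathbb P\{\forall t\ge0:\ B(x(t))\ge0\}\ge1-\delta. \tag{3}$$

**Remark 1.** To interpret (2), all trajectories must share a probability space. The noise in [1] is indexed only by the measurement number, so we use the same sequence $(\epsilon_j)$ for every $x_0$. A statement has probability at least $q$ if it holds on a Borel set of that probability. We use without further comment that Borel images of Borel sets are universally measurable.

### B. Confidence Rules and Their Margins

**Definition 1** (Uniform validity). A *confidence rule* assigns a subset $\mathcal F_N\subseteq\mathcal F$ to each dataset $\mathbb D_N$. It is *uniformly valid* if, for each $\Delta\in\mathcal F$ and each admissible noise law,
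$$\mathbb P\{\forall w_0\in\mathcal W,\ \forall N\ge1:\ \Delta\in\mathcal F_N\}\ge1-\delta. \tag{4}$$
We call this set of noise sequences the *validity event* of $\Delta$. The *margin* of the rule is
$$r_N=\tfrac12\sup_{f,f'\in\mathcal F_N}\|f-f'\|_N,$$
with $r_N=0$ if $\mathcal F_N$ is empty.

Property (4) is what the proof of [1, Thm. 5] needs from its confidence bound. A rule may use $F$ and unlimited computation. As in GP regression, it learns from the labels and cannot recover $\Delta$ by differentiating $p$ exactly.

Any band $\mu\pm b$ that contains $\mathcal F_N$ has $\|b\|_N\ge r_N$. Lower bounds on $r_N$ therefore apply to the root-mean-square tightening of the CBF constraint. For a rank-one kernel, the smallest such band attains equality.

For comparison, suppose that validity is required for each $w_0$ separately. With a rank-one kernel, the usual GP band then has margin $O(\sqrt{\ln N/N})$ under either noise model [4].

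### C. Entropy of the Unactuated Dynamics

Let $h$ be the topological entropy of $T$. At any fixed accuracy, $e^{(h+o(1))N}$ orbit segments of length $N$ suffice to approximate all the others.

A *horseshoe* is a compact invariant set on which $T$ is conjugate to a subshift of finite type. Let $h_*\le h$ be the supremum of the entropies of horseshoes, with $h_*=0$ if there are none. By Katok's theorem, the entropy of a $C^2$ diffeomorphism of a compact surface is the supremum of the entropies of its horseshoes [17]. Hence $h_*=h$ for unit-time suspensions of such maps. These include periodically forced systems on compact surfaces sampled once per period.

## III. A Feasible Safety Filter That Almost Surely Fails Somewhere

For (1), with comparison function $\gamma(p)=p$, the filter of [1] reduces to
$$u=\max\{u_{\rm ref}(x),-p-\ell_N(w)\},\qquad \ell_N=\mu_N-\beta_N\sigma_N,\quad N=\lfloor t\rfloor. \tag{5}$$
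Since the input gain is known, its kernel is zero and the posterior has no variance in the input direction. The feasibility eigenvalue of [1] is then $\lambda_\dagger\equiv-1$. For any threshold $\varepsilon<1$, Algorithm 1 of [1] never triggers exploration, and it coincides with (5) when its update period is one.

We now specify the plant. Let $A=\begin{pmatrix}5&2\\2&1\end{pmatrix}$ act on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and let
$$\mathcal W=(\mathbb T^2\times[0,1])/\big((a,1)\sim(Aa,0)\big),\qquad \dot a=0,\quad\dot s=1. \tag{6}$$
We embed this compact manifold smoothly in $\mathbb R^d$ and extend its vector field. Then $T(a,s)=(Aa,s)$ and $h_*=h=\ln(3+2\sqrt2)$.

Take a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
$$c_j(a)=\cos\big(2\pi(A^ja)_1\big),\qquad c(a,s)=(1-\chi(s))c_0(a)+\chi(s)c_1(a).$$
The function $c$ is smooth on $\mathcal W$. For $w_0=(a,s)$, it satisfies
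$$c(w_j)=(1-\chi(s))c_j(a)+\chi(s)c_{j+1}(a). \tag{7}$$

**Theorem 1** (Individual safety without set invariance). Consider (1), (5) and (6) with $\Delta=0$, $u_{\rm ref}=-p-1$ and $k(w,w')=\varphi(w)\varphi(w')$, where $\varphi=2+c$. Let $\sigma=1$ and let the $\epsilon_j$ be independent fair signs. Suppose that the deterministic multipliers $\beta_N\ge0$ satisfy
$$\sum_{N\ge1}e^{-\beta_N^2/2}\le\delta,\qquad\beta_N=o(\sqrt N). \tag{8}$$
Then (3) holds. However, almost surely, the initial states whose trajectories leave $\mathcal X_{\rm safe}$ form an open dense subset of $\mathcal X_{\rm safe}$. A dense set of them satisfies $\limsup_{t\to\infty}B(x(t))\le-1/36$.

*Proof:* See Appendix A. ∎

The multiplier prescribed in [1] is $\beta_N^2=2\eta^2+300\kappa_{N+1}\ln^3((N+1)/\delta)$. Here $\kappa_N=\frac12\ln(1+9N)$, so $\beta_N$ is polylogarithmic and $\beta_N^2\ge4\ln((N+1)/\delta)$ for $N\ge1$. Thus (8) holds.

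Assumptions 1–5 of [1] also hold: the true and estimated input gains equal one, $\lambda_\dagger=-1$, no event is triggered, and the relevant functions are smooth. The proof further shows that the state and input domains can be taken bounded. Under the reading of Remark 1, the conclusion (2) of [1, Thm. 5] therefore fails. The example does not contradict the weaker conclusion (3).

## IV. Lower Bounds for Arbitrary Confidence Rules

Theorem 1 leaves open whether a better learner could obtain (4) at little cost. Our first tool shows that a horseshoe can reproduce arbitrary messages through one smooth function.

**Lemma 1** (Realization of codebooks). Let $0<R<h_*$. The following holds for infinitely many $n$. For every $\mathcal C\subset\mathbb R^n$ with $|\mathcal C|\le e^{Rn}$, there is $\psi\in C_c^\infty(\mathbb R^d)$ such that every infinite concatenation of elements of $\mathcal C$ equals $(\psi(T^jw_0))_{j\ge1}$ for some $w_0\in\mathcal W$.

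*Proof:* See Appendix B. ∎

The next two theorems require $\psi\in\mathcal F$. This holds for the rank-one kernel $\psi(w)\psi(w')$ with $\eta=1$. It also holds for any Matérn kernel once $\eta$ is large enough, since the associated space is a Sobolev space.

### A. Bounded Noise of Unknown Law

**Theorem 2** (A permanent margin on exact data). Assume (B) and $\delta<1/2$. Let $0<\rho\le1$ satisfy $\rho^2<h_*/\ln2$. There is a smooth $\psi$ with the following property. If $\psi\in\mathcal F$, then every uniformly valid rule has an initial state $w_0$ at which, with $\Delta=0$ and $\epsilon\equiv0$,
$$\liminf_{N\to\infty}r_N\ge\rho\sigma .$$

*Proof:* Choose $R\in(\rho^2\ln2,h_*)$. Take $n$ from Lemma 1 so large that $l=\lceil\rho^2n\rceil$ satisfies $2^l\le e^{Rn}$. Let $\psi$ realize the codebook $\mathcal C=\{\pm\sigma\}^l\times\{0\}^{n-l}$.

Let $\zeta$ be a concatenation of independent uniform elements of $\mathcal C$. Both $\zeta$ and $-\zeta$ obey (B). With probability at least $1-2\delta>0$, the sequence $-\zeta$ lies in the validity event of $\psi$, and $\zeta$ lies in that of $-\psi$. Fix such a $\zeta$, and choose $w_0$ with $\psi(w_j)=\zeta_j$ for all $j$.

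From $w_0$, the three pairs
$$(\Delta,\epsilon)=(\psi,-\zeta),\quad(-\psi,\zeta),\quad(0,0)$$
all produce the labels $z\equiv0$. On these data the rule must therefore retain both $\psi$ and $-\psi$ forever. Hence $r_N\ge\|\psi\|_N\to\sigma\sqrt{l/n}\ge\rho\sigma$. ∎

When $h_*>\ln2$, as in (6), we may take $\rho=1$. The rule that retains every $f$ with $|z_j-f(w_j)|\le\sigma$ already has margin at most $\sigma$, even for adversarial noise. Independence and zero mean then bring no improvement in the worst case.

The same construction constrains controllers that use no confidence set.

**Corollary 1** (Forced standoff). In the setting of Theorem 2, let $L=\max_{\mathcal W}|\nabla\psi\cdot F|$. Consider a control law
$$u=-\lambda p+v(t,w,\mathbb D_{\lfloor t\rfloor}),\qquad\lambda>0,$$
with $v$ locally integrable along trajectories. Suppose that it achieves (2) under (B) for both $\Delta=\psi$ and $\Delta=-\psi$. Then, from some state $(0,w_0)$, with $\Delta=0$ and $\epsilon\equiv0$,
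$$\liminf_{N\to\infty}\Big(\frac1N\sum_{j\le N}B(x(j))^2\Big)^{1/2}\ge\frac{\rho\sigma}{\lambda}-\frac L{\lambda^2}.$$

*Proof:* Select $\zeta$ and $w_0$ as above, using the events in (2) in place of the validity events. The three plants receive the same signal $v$. Their solutions from $(0,w_0)$ therefore satisfy $p^{\pm}=p^0\pm D$, where
$$D(t)=\int_0^te^{-\lambda(t-\tau)}\psi(w(\tau))\,d\tau .$$
Since $p^+$ and $p^-$ are nonnegative, $p^0\ge|D|$. Integration by parts gives $|\lambda D(t)-\psi(w(t))|\le L/\lambda+e^{-\lambda t}|\psi(w_0)|$. The claim follows from $\lim\|\psi\|_N\ge\rho\sigma$. ∎

### B. Gaussian Noise and the Worst Initial State

Under (G), a rule knows the noise law and can reject any model whose residuals depart from it. To confuse two models, both residual sequences must be Gaussian, while their difference must be simple enough for an orbit to reproduce. The next lemma achieves both.

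**Lemma 2** (Noise-preserving codes). Let $R>0$ and $0<\rho<\sqrt{1-e^{-2R}}$. For all large $n$, there are random vectors $Z,C\in\mathbb R^n$ such that:

1. $Z+C$ and $Z-C$ both have exactly the law $\mathcal N(0,\sigma^2I_n)$;
2. $C$ takes at most $e^{Rn}$ values;
3. $\mathbb E\|C\|_2^2\ge\rho^2\sigma^2n$.

*Proof:* See Appendix C. ∎

**Theorem 3** (Main result: the entropy margin). Assume (G) and $\delta<1/2$. Let $0<\rho<\sqrt{1-e^{-2h_*}}$. There is a smooth $\psi$ with the following property. If $\psi\in\mathcal F$, then every uniformly valid rule satisfies, for $\Delta=\psi$,
$$\mathbb P\Big\{\exists w_0\in\mathcal W:\ \liminf_{N\to\infty}r_N\ge\rho\sigma\Big\}\ge1-2\delta .$$

*Proof:* Choose $R<h_*$ with $\rho^2<1-e^{-2R}$, and choose $n$ for which Lemmas 1 and 2 both apply. Let $\psi$ realize the set of values of $C$.

Concatenate independent copies of $(Z,C)$ to obtain sequences $(z,\zeta)$. Each of
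$$\epsilon^+=z-\zeta,\qquad\epsilon^-=z+\zeta$$
obeys (G). With probability at least $1-2\delta$, the sequence $\epsilon^+$ lies in the validity event of $\psi$, and $\epsilon^-$ lies in that of $-\psi$. By the strong law of large numbers, we may also require that $\|\zeta\|_N^2\to\mathbb E\|C\|_2^2/n$.

For each such outcome, choose $w_0$ with $\psi(w_j)=\zeta_j$ for all $j$. Then
$$z_j=\psi(w_j)+\epsilon_j^+=-\psi(w_j)+\epsilon_j^- .$$
The rule retains both $\psi$ and $-\psi$ for all $N$, so $\liminf r_N\ge\lim\|\zeta\|_N\ge\rho\sigma$. The sequences $\epsilon^+$ arising from these outcomes have Gaussian measure at least $1-2\delta$. ∎

### C. Gaussian Noise and Typical Initial States

The initial states in Theorem 3 depend on the noise, and one might hope that only they pay for uniform validity. The next result shows that protecting them also slows learning from ordinary initial states.

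**Theorem 4** (Quarter-power lower bound). Consider (6) under (G), with $c\in\mathcal H_k$ and $\|\Delta\|_k<\eta$. Draw $w_0$ from the volume $da\,ds$, independently of the noise. For $\delta\in(0,1)$, every uniformly valid rule satisfies
$$\liminf_{N\to\infty}\mathbb P\Big\{r_N\ge\frac\sigma5\Big(\frac{\ln(1/\delta)}N\Big)^{1/4}\Big\}\ge1-\delta-\delta^{1/4}.$$

*Proof:* See Appendix D. ∎

The theorem applies to the one-parameter kernel $c(w)c(w')$, at every interior parameter value. Reaching a margin $r$ then takes order $r^{-4}$ measurements. With validity for each state separately, order $r^{-2}\ln(1/r)$ suffices.

## V. Upper Bounds and Sharpness

Under (G), we use the bounded-energy confidence set of [7], [9], with a threshold that holds at all times:
$$\mathcal F_N=\{f\in\mathcal F:\|z-f\|_N^2\le\sigma^2(1+b_N)\}. \tag{9}$$
With $J=\lceil\log_2N\rceil$, its parameters are
$$b_N=2\sqrt{2L_N/N}+2L_N/N,\qquad L_N=\ln\frac{(J+1)(J+2)}\delta .$$

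**Theorem 5** (Achievable margins). Consider any plant (1), continuous kernel $k$ and $\delta\in(0,1)$.

1. Under (B), there is a uniformly valid rule with $r_N\le\sigma\min\{1,\sqrt{2h}\}+o(1)$, uniformly over initial states and labels.
2. Under (G), the rule (9) is uniformly valid. For each $\Delta\in\mathcal F$, almost surely,
$$\limsup_{N\to\infty}\ \sup_{w_0\in\mathcal W}r_N\le\sigma\sqrt{1-e^{-2h}}.$$
3. Under (G), for each fixed $w_0$ and $\Delta\in\mathcal F$, the same rule satisfies
$$\mathbb E\,r_N^2\le\sigma^2\Big(b_N+\sqrt{2/N}+\frac{2\kappa_N+4\eta^2}N\Big).$$

*Proof:* See Appendix E. ∎

Suppose that $h_*=h$, and take a Matérn kernel with $\eta\to\infty$. Under (G), Theorems 3 and 5 identify the optimal worst-case limiting margin as $\sigma\sqrt{1-e^{-2h}}$. Under (B), Theorems 2 and 5 differ by a factor of at most $\sqrt{2\ln2}<1.18$, and they agree when $h\ge\ln2$.

If $\kappa_N=O(\sqrt N)$, part 3 matches Theorem 4 up to a factor of order $(\ln\ln N)^{1/4}$. The single rule (9) achieves both Gaussian bounds without knowing $h$.

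**Remark 2** (Restoring simultaneous validity). The event $\{\|\epsilon\|_N^2\le\sigma^2(1+b_N)\ \forall N\}$ does not involve the plant or the controller. On this event, the deterministic argument of [8, Lemma 2] and [9, Lemma 1] gives the GP band with
$$\beta_N^2=\eta^2+N(1+b_N)-z^\top(K+\sigma^2I)^{-1}z .$$
Under (G), this multiplier can be inserted into the cone program of [1]. With probability at least $1-\delta$, every feasible input then satisfies the true CBF constraint, from all initial states at once. When the input gain is unknown, recursive feasibility must still be established separately.

## VI. Conclusion

For the plants studied here, with a common noise sequence, protecting each initial state and protecting all of them are different learning problems. With one unknown parameter, the first admits margins of order $\sqrt{\ln N/N}$. In the presence of horseshoes, the second can force a permanent margin. Our example shows that it can also halve the learning exponent along typical trajectories.

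Two gaps remain. The lower bounds involve $h_*$ rather than $h$, and the optimal constant for bounded noise is undetermined when $0<h<\ln2$. In practice, (3) is the appropriate specification for a single run whose initial state is independent of the sensor noise. A designer who needs (2) should allow for the larger margins derived here.

## Appendix: Proofs and Intermediate Results

We write $n_j=(A^j)_{11}$. The entries of $A$ are positive, so $n_{j+1}\ge5n_j$.

### A. Proof of Theorem 1

Set
$$S_N=\sum_{j\le N}\varphi(w_j)\epsilon_j,\qquad G_N=1+\sum_{j\le N}\varphi(w_j)^2 .$$
Since $1\le\varphi\le3$, we have $1+N\le G_N\le1+9N$ and $|S_N|\le G_N$. The GP formulas and (5) give
$$\ell_N(w)=\varphi(w)\Big(\frac{S_N}{G_N}-\frac{\beta_N}{\sqrt{G_N}}\Big),\qquad\dot p=-p-\min\{1,\ell_N(w)\}. \tag{10}$$
By (8), $|\ell_N|\le P$ for a deterministic constant $P\ge1$. Solutions thus exist for all time, the domain $[-P,P]\times\mathcal W$ is forward invariant, and the inputs on it are bounded.

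*A fixed initial state.* Hoeffding's inequality gives $\mathbb P\{S_N>\beta_N\sqrt{G_N}\}\le e^{-\beta_N^2/2}$. Also $\ell_0\le0$. With probability at least $1-\delta$, all the $\ell_N$ are therefore nonpositive. Then $\dot p\ge-p$, which proves (3).

*Initial states matched to the noise.* Almost surely, $\sum_{j\le N}\epsilon_j=o(N)$ and the indices with $\epsilon_j=\epsilon_{j-1}$ have density $1/2$. Fix such a sequence. Fix also $s$, $a_2$ and an arbitrary open interval of values of $a_1$. For $j\ge2$, put
$$y_j=(1-\chi(s))\epsilon_j+\chi(s)\epsilon_{j-1}.$$

The phase $(A^ja)_1$, lifted to $\mathbb R$, is affine in $a_1$ with slope $n_j$. Call a closed interval *$j$-good* if this phase maps it onto $[m-\frac16,m+\frac16]$, where $m\in\mathbb Z$ if $y_j\ge0$ and $m\in\mathbb Z+\frac12$ otherwise. On a $j$-good interval, $y_jc_j(a)\ge|y_j|/2$.

Every closed interval of length at least $4/(3n_j)$ contains a $j$-good interval. The latter has length $1/(3n_j)\ge5/(3n_{j+1})$, so it contains a $(j+1)$-good interval. Starting from a large index, we obtain nested good intervals inside the prescribed interval. Let $a_1$ be their common point.

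By (7),
$$S_N=2\sum_{j\le N}\epsilon_j+\sum_{j=2}^Ny_jc_j(a)+O(1)\ge\frac N4-o(N),$$
because $|y_j|=1$ whenever $\epsilon_j=\epsilon_{j-1}$. Hence $\liminf_N\min_w\ell_N(w)\ge1/36$, and (10) yields $\limsup_tp(t)\le-1/36$ for every $p_0$. Such initial states are dense.

Finally, for fixed noise and $t$, the value $p(t)$ is continuous in $x_0$. The set of initial states that leave the safe set is therefore open. ∎

### B. Proof of Lemma 1

Take a horseshoe of entropy $h'>R$, and identify it with a one-step subshift with transition matrix $M$. We have $\operatorname{tr}M^n=O(e^{h'n})$ and $\limsup_n\frac1n\ln\operatorname{tr}M^n=h'$ [18, Ch. 4]. Only $O(ne^{h'n/2})$ points have least period a proper divisor of $n$. For infinitely many $n$, there are thus $e^{(h'-o(1))n}$ orbits of least period $n$.

Represent each orbit by the lexicographically least rotation of its word. This is a Lyndon word, so it is strictly smaller than each of its nonempty proper suffixes [19, Ch. 5]. Keeping the most common first letter leaves a family $\mathcal L$ of at least $e^{Rn}$ words, for infinitely many $n$. These words describe loops at one vertex, so they can be concatenated freely.

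We recall why a bi-infinite concatenation has only one division into words of $\mathcal L$. Two different divisions would have words $x_i=\alpha_i\omega_i$ and $y_i=\omega_i\alpha_{i+1}$, with all $\alpha_i,\omega_i$ nonempty. A proper prefix is smaller than its word, so
$$x_i<\omega_i<y_i<\alpha_{i+1}<x_{i+1}$$
for every $i$. This is impossible in a finite family.

For $x\in\mathcal L$ and $1\le i\le n$, let $\Lambda_{x,i}$ be the set of concatenations whose coordinate zero is the $i$th letter of a copy of $x$ in this division. These sets are compact and pairwise disjoint. We regard them as subsets of $\mathcal W$.

Assign distinct words $x(v)$ to the vectors $v\in\mathcal C$. Using bump functions, choose $\psi\in C_c^\infty(\mathbb R^d)$ equal to $v_i$ on $\Lambda_{x(v),i}$. Given $v^{(1)},v^{(2)},\dots\in\mathcal C$, let $w_0$ be a bi-infinite concatenation that reads $x(v^{(1)})x(v^{(2)})\cdots$ from coordinate one. Its orbit has the required values. ∎

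### C. Proof of Lemma 2

By scaling, take $\sigma=1$. Choose constants with
$$\rho<\rho'<r<1,\qquad I:=-\tfrac12\ln(1-r^2)<I'<R'<R .$$
Let $M=\lceil e^{R'n}\rceil$. Denote by $g$ and $q$ the densities of $\mathcal N(0,I_n)$ and $\mathcal N(0,(1-r^2)I_n)$.

*Step 1: An approximate code.* This step is the soft-covering argument of [12], [13]. Draw $v_1,\dots,v_M$ independently from $\mathcal N(0,r^2I_n)$, and set
$$m_+(y)=\frac1M\sum_{i\le M}q(y-v_i).$$
Then $\mathbb E\,m_+(y)=g(y)$. Split each summand according to whether $q(y-v_i)\le e^{I'n}g(y)$.

The part below this threshold has second moment at most $e^{I'n}g(y)^2$. Its centered average therefore has expected $L^1$ norm at most $\sqrt{e^{I'n}/M}$, which tends to zero.

The centered average of the other part has expected $L^1$ norm at most
$$2\,\mathbb P\{q(V)>e^{I'n}g(V+v_1)\},$$
where $V\sim q$ is independent of $v_1$. This also tends to zero, since in probability
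$$\frac1n\ln\frac{q(V)}{g(V+v_1)}=I-\frac{\|V\|_2^2}{2n(1-r^2)}+\frac{\|V+v_1\|_2^2}{2n}\longrightarrow I .$$

The expected fraction of codewords with $\|v_i\|_2^2<\rho'^2n$ tends to zero as well. We can thus fix a codebook for which this fraction and $\|m_+-g\|_1$ are both at most some $\alpha_n\to0$.

Append the codewords $v_{M+i}=-v_i$. The symmetrized mixture $m(y)=\frac1{2M}\sum_{i\le2M}q(y-v_i)$ still satisfies $\|m-g\|_1\le\alpha_n$.

*Step 2: Exact correction.* Put $\theta=\min\{1,g/m\}$. Draw $i$ uniformly from $\{1,\dots,2M\}$ and, independently, $V\sim q$. Accept this proposal with probability
$$\theta(V+v_i)\,\theta(V-v_i).$$
On acceptance, set $(Z,C)=(V,v_i)$. The sub-probability density of $V+v_i$ on acceptance is
$$g_0(y)=\frac1{2M}\sum_{i\le2M}q(y-v_i)\,\theta(y)\,\theta(y-2v_i)\le m(y)\theta(y)\le g(y).$$
Because the codebook is symmetric, $V-v_i$ has the same sub-probability density.

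The rejection probability is $\int(g-g_0)$. On rejection, set $C=0$ and draw $Z$ with density proportional to $g-g_0$. Each of $Z+C$ and $Z-C$ now has density $g_0+(g-g_0)=g$.

*Step 3: Size and energy.* The vector $C$ takes at most $2M+1\le e^{Rn}$ values for large $n$. Before the acceptance test, both $V+v_i$ and $V-v_i$ have density $m$. The rejection probability is therefore at most
$$2\int(1-\theta)m=\|m-g\|_1\le\alpha_n .$$
Consequently, $\mathbb E\|C\|_2^2\ge(1-2\alpha_n)\rho'^2n\ge\rho^2n$ for large $n$. ∎

### D. Proof of Theorem 4

Since $n_j>\sum_{i<j}n_i$, no signed sum of distinct $n_j$ vanishes. Expanding cosines into exponentials shows that every nonempty product of distinct $c_j$ has integral zero over $\mathbb T^2$. The inequality $e^{vy}\le\cosh v+y\sinh v$, valid for $|y|\le1$, then gives
$$\int\exp\Big(\sum_jv_jc_j(a)\Big)da\le\prod_j\cosh v_j\le e^{\|v\|_2^2/2}.$$
By (7) and convexity of the exponential, the vector $\mathbf c=(c(w_j))_{j\le N}$ also satisfies $\mathbb E\,e^{v^\top\mathbf c}\le e^{\|v\|_2^2/2}$.

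Let $d_N=\sigma(\ln(1/\delta)/N)^{1/4}$ and $\Delta'=\Delta-d_Nc$. For large $N$ we have $\Delta'\in\mathcal F$. The labels can be written as
$$z=\Delta'+(\epsilon+d_N\mathbf c).$$
Let $P$ and $Q$ be the laws on $\mathbb R^N$ of $\epsilon$ and $\epsilon+d_N\mathbf c$. If $\mathbf c'$ is an independent copy of $\mathbf c$, Gaussian integration and $\|\mathbf c'\|_2^2\le N$ give
$$\int\Big(\frac{dQ}{dP}\Big)^2dP=\mathbb E\exp\Big(\frac{d_N^2\,\mathbf c^\top\mathbf c'}{\sigma^2}\Big)\le\exp\Big(\frac{Nd_N^4}{2\sigma^4}\Big)=\delta^{-1/2}.$$

Uniform validity for $\Delta'$ provides a set $E\subseteq\mathbb R^N$ with $P(E)\ge1-\delta$ such that the rule retains $\Delta'$ whenever $z-\Delta'\in E$. The set $E$ does not depend on $w_0$, which is where uniformity is used. By the Cauchy–Schwarz inequality,
$$Q(E^c)\le(\delta\cdot\delta^{-1/2})^{1/2}=\delta^{1/4}.$$
With probability at least $1-\delta-\delta^{1/4}$, the rule therefore retains both $\Delta$ and $\Delta'$. On this event, $r_N\ge d_N\|c\|_N/2$.

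Finally, the hyperbolic automorphism $A$ is ergodic for Lebesgue measure. Almost surely,
$$\|c\|_N^2\longrightarrow\tfrac12\big((1-\chi(s))^2+\chi(s)^2\big)\ge\tfrac14 .$$
Thus $\|c\|_N/2\ge1/5$ with probability tending to one. ∎

### E. Proof of Theorem 5

*A covering.* Continuity of $k$ makes $\mathcal F-\mathcal F$ uniformly bounded and equicontinuous. At a fixed accuracy, combine a finite uniform net of this class with a spanning set of orbit segments. Then let the accuracy tend to zero sufficiently slowly with $N$.

We obtain $\alpha_N\to0$ and deterministic finite sets $V_N\subset\mathbb R^N$ with $\ln|V_N|\le(h+o(1))N$. For all $w_0$ and $f,f'\in\mathcal F$, some $v\in V_N$ satisfies $\|f-f'-v\|_N\le\alpha_N$.

*Part 1.* Let
$$t_N^2=\frac2N\ln\frac{2|V_N|N(N+1)}\delta .$$
Retain $f$ if $|z_j-f(w_j)|\le\sigma$ for all $j\le N$ and $|\langle z-f,v\rangle_N|\le\sigma t_N\|v\|_N$ for all $v\in V_N$. For $f=\Delta$, these conditions involve only $\epsilon$. Hoeffding's inequality and a union bound over $v$ and $N$ prove (4).

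The first condition gives $r_N\le\sigma$. If $f,f'$ are retained and $v$ approximates $f-f'$, the second gives
$$\|v\|_N^2\le\langle f-f',v\rangle_N+\alpha_N\|v\|_N\le(2\sigma t_N+\alpha_N)\|v\|_N .$$
Hence $r_N\le\sigma t_N+\alpha_N\le\sigma\sqrt{2h}+o(1)$.

*Part 2: Validity.* The martingale $X_N=\sum_{j\le N}(\epsilon_j^2/\sigma^2-1)$ satisfies $\ln\mathbb E\,e^{tX_M}\le Mt^2/(1-2t)$ for $0<t<1/2$. Doob's inequality with $t=\sqrt L/(\sqrt M+2\sqrt L)$ yields
$$\mathbb P\Big\{\max_{N\le M}X_N>2\sqrt{ML}+2L\Big\}\le e^{-L}.$$
Take $M=2^J$ and $L=\ln((J+1)(J+2)/\delta)$, and sum over $J\ge0$. Since $2^{\lceil\log_2N\rceil}<2N$, with probability at least $1-\delta$ we have $X_N\le Nb_N$ for all $N$. This proves (4).

*Part 2: Margin.* The midpoint of two retained functions belongs to $\mathcal F$. The parallelogram identity therefore gives
$$r_N^2\le\Big(\sigma^2(1+b_N)-\inf_{f\in\mathcal F}\|z-f\|_N^2\Big)_+ . \tag{11}$$

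We bound the infimum by the sphere-covering argument behind Shannon's Gaussian rate-distortion bound [20]. Fix $\alpha\in(0,1)$ and put $t=e^{-h-\alpha}$. On the set $\|\epsilon\|_N^2\ge(1-\alpha)\sigma^2$, the noise density is at most $(2\pi\sigma^2)^{-N/2}e^{-(1-\alpha)N/2}$. A $\|\cdot\|_N$-ball of radius $t\sigma$ has volume at most $(2\pi et^2\sigma^2)^{N/2}$. Hence
$$\mathbb P\Big\{\|\epsilon\|_N^2\ge(1-\alpha)\sigma^2,\ \min_{v\in V_N}\|\epsilon-v\|_N\le t\sigma\Big\}\le|V_N|\,e^{-hN-\alpha N/2}.$$
The right side is summable. Apply the Borel–Cantelli lemma and the strong law of large numbers, and let $\alpha\downarrow0$ along a sequence. Since $z-f=\epsilon-(f-\Delta)$, almost surely
$$\liminf_{N\to\infty}\ \inf_{w_0,f}\|z-f\|_N\ge\sigma e^{-h}.$$
Together with (11), this proves part 2.

*Part 3.* Fix $w_0$, so that $K$ is deterministic, and put $H=K(K+\sigma^2I)^{-1}$. The kernel ridge regression formula gives
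$$\min_{g\in\mathcal H_k}\big\{N\|\epsilon-g\|_N^2+\sigma^2\|g\|_k^2\big\}=\|\epsilon\|_2^2-\epsilon^\top H\epsilon .$$
Apply it to $g=f-\Delta$, which has $\|g\|_k\le2\eta$. By (11),
$$Nr_N^2\le N\sigma^2b_N+\big|N\sigma^2-\|\epsilon\|_2^2\big|+\epsilon^\top H\epsilon+4\sigma^2\eta^2 .$$
The second term has expectation at most $\sigma^2\sqrt{2N}$. The third has expectation $\sigma^2\operatorname{tr}H\le2\sigma^2\kappa_N$, because $y/(1+y)\le\ln(1+y)$ for $y\ge0$. Dividing by $N$ completes the proof. ∎

## References

[1] F. Castañeda, J. J. Choi, W. Jung, B. Zhang, C. J. Tomlin, and K. Sreenath, "Recursively feasible probabilistic safe online learning with control barrier functions," arXiv:2208.10733.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[3] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

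[4] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[5] A. Lederer, A. Begzadić, S. Hirche, J. Cortés, and S. Herbert, "Safe barrier-constrained control of uncertain systems via event-triggered learning," arXiv:2408.16144.

[6] A. Capone, R. Cosner, A. Ames, and S. Hirche, "Learning safe control via on-the-fly bandit exploration," *ICML*, 2025.

[7] E. Fogel, "System identification via membership set constraints with energy constrained noise," *IEEE Trans. Autom. Control*, 1979.

[8] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," arXiv:2004.01879.

[9] A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger, "Optimal kernel regression bounds under energy-bounded noise," arXiv:2505.22235.

[10] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, 1967.

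[11] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, 2020, arXiv:1611.06173.

[12] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[13] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[14] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," *ITCS*, 2022.

[15] K.-C. Li, "Honest confidence regions for nonparametric regression," *Ann. Statist.*, 1989.

[16] Y. Baraud, "Confidence balls in Gaussian regression," *Ann. Statist.*, 2004.

[17] A. Katok, "Lyapunov exponents, entropy and periodic orbits for diffeomorphisms," *Publ. Math. IHÉS*, 1980. See also the supplement by A. Katok and L. Mendoza to A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, 1995.

[18] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge Univ. Press, 1995.

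[19] M. Lothaire, *Combinatorics on Words*. Cambridge Univ. Press, 1997.

[20] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.
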